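# Global oscillations in a modified bootstrap percolation on a random graph coupled with a lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-monotone bootstrap percolation with threshold 3 on the torus grid with random long edges. Janson, Kozma, Ruszinkó and Sokolov conjectured that the density of active vertices has a single limit for every mean long degree $\lambda\ge0$ and every initial probability $p$. We show that for every $\lambda\ge0$ this fails on an open interval of $p$ adjacent to 0 or to 1: the densities at even and odd times converge to different constants. For $\lambda=0$, the majority automaton on the square lattice, they differ by at least $(1-o(1))p^{24}$ as $p\to0$. Moreover, for each $\varepsilon>0$ and all sufficiently large $\lambda$, the conjecture fails for all but finitely many $p\in[\varepsilon,1)$.

## 1. Introduction

In bootstrap percolation, which goes back to Chalupa, Leath and Reich [4], a vertex is activated once it has enough active neighbors, and it never recovers. The density of active vertices then increases to a limit. If vertices may also be deactivated, even the existence of a limiting density is in question.

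Goles and Olivos [8] proved that threshold processes on finite graphs eventually have period one or two. Goles, Fogelman-Soulié and Pellegrin [7] treated such processes by a decreasing energy function. For the majority rule, the period-two property was extended to infinite graphs of slow growth by Moran [10] and by Ginosar and Holzman [6], and to unimodular random graphs by Benjamini, Chan, O'Donnell, Tamuz and Tan [3]. On the torus, Gärtner and Zehmakan [5] found the thresholds for survival of each state, and Nakar and Ron [11] described the configurations of period at most two. None of these results decides whether a random initial set leads to the same density in the two phases.

This question was raised by Janson, Kozma, Ruszinkó and Sokolov [9] for the following model. The graph $G_N=G_{\mathbb Z_N^2,p_d}$ consists of the torus grid $\mathbb Z_N^2$ and independent *long edges*. A pair at grid distance $d>1$ is joined with probability $p_d=c/(Nd)$, where $c\ge0$. The number of long edges at a vertex is asymptotically Poisson with mean $\lambda=4c\ln2$. Each vertex belongs to the initial active set $A(0)$ independently with probability $p$, and
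$$A(t+1)=\{v:\ |\Gamma[v]\cap A(t)|\ge3\},\tag{1.1}$$
where $\Gamma[v]$ is the closed neighborhood of $v$. Let $\overline\rho(N,\lambda,p)$ and $\underline\rho(N,\lambda,p)$ be the upper and lower limits of $|A(t)|/N^2$ as $t\to\infty$.

It is shown in [9] that for $\lambda>0$ a positive fraction of the vertices oscillate forever. The authors expected these local oscillations to cancel. Their Conjecture 1 states that for all $\lambda\ge0$ and $0<p<1$, both $\overline\rho$ and $\underline\rho$ converge in probability to the same constant as $N\to\infty$.

In this paper we disprove the conjecture for every $\lambda\ge0$. We show that $\overline\rho-\underline\rho$ converges in probability to a positive constant in each of the following cases.

* The probability $p$ is small, and $\lambda$ lies outside a finite set of positive algebraic numbers. The constant is at least of order $p^{24}$ (Theorem 1).
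* The probability $p$ is close to 1, and $\lambda>0$ lies outside a finite set of transcendental numbers. The constant is at least of order $(1-p)^{15}$ (Theorem 2).
* The mean $\lambda$ is sufficiently large in terms of $\varepsilon$, and $p\in[\varepsilon,1)$ lies outside a finite set (Theorem 3).

The first two cases together cover all $\lambda$.

It does not suffice to exhibit an oscillator whose phases have different sizes. It can appear in either phase, and the two possibilities contribute with opposite signs. We therefore expand the difference of the densities in a power series by inclusion–exclusion, as in the classical linked-cluster method, and show that a coefficient is nonzero. At low density we compute a coefficient modulo 2, so that only configurations with all the symmetries of the square matter. Orbit counting of this kind is familiar from the work of Rivest and Vuillemin [12] on evasiveness. At high density the coefficients are polynomials in $\lambda$ and $e^{-\lambda}$, and we locate terms that all have the same sign.

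Section 2 collects properties of the graph, and Section 3 derives the series. Sections 4 and 5 treat low and high density. A lemma on subsets of the grid is proved in the Appendix.

We write $\Gamma(v)=\Gamma[v]\setminus\{v\}$, and $e(S)$ for the number of edges inside $S$. A *run* of a finite set $S\subset\mathbb Z^2$ is a maximal horizontal or vertical interval in $S$. The number of horizontal runs plus the number of vertical runs is
$$h(S)=2|S|-e(S).$$
The set $S$ is *thick* if each of its vertices has at least two neighbors in $S$. As usual, *whp* means with probability tending to 1 as $N\to\infty$.

## 2. Properties of $G_N$

### 2.1. The local limit

A *plane* is a copy of $\mathbb Z^2$. A *tree of planes* consists of disjoint planes joined by long edges in such a way that contracting the planes gives a tree.

The random tree of planes $T_\lambda$ starts from one plane, with origin $o$. Each vertex independently receives $\mathrm{Po}(\lambda)$ *children*. Each child is the origin of a new plane and is joined to its parent by a long edge. This is repeated in all new planes. In particular, $T_0=\mathbb Z^2$.

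**Lemma 1.** *For fixed $r$, the balls of radius $r$ around two independent uniform vertices of $G_N$ are whp disjoint. They converge jointly in distribution to two independent copies of the ball of radius $r$ around $o$ in $T_\lambda$.*

*Proof.* Each long edge has probability at most $c/N$, and these probabilities sum to $\lambda+O(1/N)$ at each vertex [9, proof of Lemma 1]. Explore the two balls vertex by vertex, and fix $M$. While at most $M$ vertices have been found, the number of new long edges at the next vertex is within $o(1)$ of $\mathrm{Po}(\lambda)$ in total variation. With probability $1-O(1/N)$, their far ends are at grid distance more than $2r+1$ from each other and from all vertices found so far. Thus, up to $M$ vertices, the exploration can be coupled whp with that of two copies of $T_\lambda$. Balls in $T_\lambda$ are finite, so we may let $M\to\infty$. ∎

There are at most $4^n$ rooted ordered trees on $n$ vertices, and for large $N$ the expected degree in $G_N$ is at most $\lambda+5$. Hence, with $L=4(\lambda+5)$,
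$$\mathbb E\,\#\{\text{subtrees with $n$ vertices containing a given vertex}\}\le L^n.\tag{2.1}$$
By Lemma 1 and Fatou's lemma, this also holds at $o$ in $T_\lambda$.

### 2.2. Closures of sparse sets

For a set $D$ of *seeds*, let $[D]$ be obtained from $D$ by repeatedly adding vertices with at least three neighbors already present. Let $K_v(D)$ be the component of $v$ in $[D]$, taken to be empty if $v\notin[D]$.

**Lemma 2.** *(a) In a tree of planes, $|[D]|\le3|D|$ for every finite $D$.*

*(b) Let vertices be seeds independently with probability $q$, where $q$ is sufficiently small in terms of $\lambda$. Then $K_o(D)$ is almost surely finite in $T_\lambda$, and for a fixed vertex $v$ of $G_N$ the sizes $|K_v(D)|$ are tight as $N\to\infty$.*

*Proof.* Call a finite connected set $K$ *spanned* if it can be built from $K\cap D$ by the above rule without leaving $K$. If $[D]$ is built one vertex at a time, seeds first, then every component at every stage is spanned.

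Let $K$ be spanned, with $n$ vertices and $m$ seeds. In $G_N$ assume $n<N$. The grid edges divide $K$ into $s$ connected pieces. A piece with $n_i$ vertices has at least two runs, and so at most $2n_i-2$ grid edges. Take a spanning tree of $K$ with $s-1$ long edges, and let $j$ be the number of other long edges in $K$. Then
$$3(n-m)\le e(K)\le(2n-2s)+(s-1)+j,$$
so $n\le3m+j$. In a tree of planes long edges are bridges, so $j=0$. This proves (a).

In general, $m\ge n/4$ or $j\ge n/4$. By (2.1), for $n\le N^{1/3}$ the expected number of spanned $n$-sets containing $v$ is at most
$$L^n\left(2^nq^{n/4}+(cn^2/N)^{n/4}\right)\le2^{-n},\tag{2.2}$$
if $q$ is small and $N$ is large. In $T_\lambda$ the second term is absent and the bound holds for all $n$. An infinite $K_o(D)$ would contain arbitrarily large spanned sets containing $o$, so $K_o(D)$ is almost surely finite.

For $G_N$ we use the argument of Aizenman and Lebowitz [1]. By (2.2), whp no spanned set has size between $N^{1/10}$ and $N^{1/3}$. Also, whp all degrees are below $N^{1/10}$. Adding one vertex to components smaller than $N^{1/10}$ then creates a component of size at most $1+N^{1/5}$. So whp all components of $[D]$ are smaller than $N^{1/10}$. Now (2.2) gives $\mathbb P(|K_v(D)|>r)\le2^{-r}+o(1)$. ∎

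## 3. The activation process and its two densities

We use two conventions. At *low density*, "occupied" means active and $q=p$. At *high density*, "occupied" means inactive and $q=1-p$. Let $B(t)$ be the occupied set, and take $D=B(0)$ as the set of seeds. In both conventions the update map preserves inclusion, and $v\in B(t+1)$ implies $|\Gamma[v]\cap B(t)|\ge3$. Hence
$$B(t)\subseteq[D]\quad\text{for all }t.\tag{3.1}$$

We use the theorem of Goles and Olivos [8] in the following form: on a finite graph, rule (1.1) with arbitrary thresholds $k_v$ in place of 3 satisfies $A(t+2)=A(t)$ for all large $t$. In particular, this applies to any finite set of vertices whose outside neighbors no longer change.

### 3.1. The limiting densities

Let $U_v$ be the component of $v$ in $\bigcup_{t\ge1}B(t)$, empty if $v$ is not in this union. Call $(\lambda,p)$ *local* if, in one of the conventions, $U_o$ is almost surely finite in $T_\lambda$ and $|U_v|$ is tight in $G_N$. By Lemma 2 and (3.1), this holds whenever $p$ is sufficiently close to 0 or 1.

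For local $(\lambda,p)$, the state of $o$ eventually has period at most two. We can therefore define, in $T_\lambda$,
$$\rho_{\rm ev}=\lim_{t\to\infty}\mathbb P(o\in A(2t)),\qquad \rho_{\rm od}=\lim_{t\to\infty}\mathbb P(o\in A(2t+1)),\qquad \Delta(\lambda,p)=\rho_{\rm ev}-\rho_{\rm od}.$$

**Lemma 3.** *If $(\lambda,p)$ is local, then $\overline\rho\to\max(\rho_{\rm ev},\rho_{\rm od})$ and $\underline\rho\to\min(\rho_{\rm ev},\rho_{\rm od})$ in probability as $N\to\infty$.*

*Proof.* Run the process with all vertices at distance more than $r$ from $v$ held unoccupied. Let $g_r(v)$ be the indicator that $v$ is then active at all large even times. It depends only on the ball of radius $r+1$ and its initial states. By Lemma 1 and Chebyshev's inequality, $N^{-2}\sum_vg_r(v)\to\mathbb Eg_r(o)$ in probability.

The truncation can only shrink the occupied sets. So the outside neighbors of $U_v$ (or $v$ itself, if $U_v$ is empty) are unoccupied at all times $t\ge1$ in both processes. Consequently, if $|U_v|\le r$, the two processes agree at $v$ at all times. Letting $r\to\infty$ shows that the eventual density at even times tends to $\rho_{\rm ev}$ in probability. Odd times are treated in the same way. ∎

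Thus the conjecture fails at every local $(\lambda,p)$ with $\Delta(\lambda,p)\ne0$.

### 3.2. Power series

When $K_v(D)$ is finite, put
$$f_v(D)=\lim_{t\to\infty}\bigl(\mathbf 1(v\in B(2t))-\mathbf 1(v\in B(2t+1))\bigr).$$
For finite sets $D$ and $C$, put
$$\delta(D)=\sum_vf_v(D),\qquad \hat f_v(C)=\sum_{D\subseteq C}(-1)^{|C\setminus D|}f_v(D),\qquad \hat\delta(C)=\sum_v\hat f_v(C).$$

**Lemma 4.** *For each $\lambda$ there are convergent expansions*
$$\Delta(\lambda,p)=\sum_ma_m(\lambda)p^m\quad(p\text{ near }0),\qquad -\Delta(\lambda,p)=\sum_mb_m(\lambda)(1-p)^m\quad(p\text{ near }1).$$
*In the respective convention, the $m$-th coefficient is $\mathbb E\sum_{|C|=m}\hat f_o(C)$, summed over vertex sets $C$ of $T_\lambda$.*

*Proof.* By (3.1), $f_v(D')=f_v(D)$ whenever $D\cap K_v(D)\subseteq D'\subseteq D$. If $u\in C\setminus K_v(C)$, the terms of $\hat f_v(C)$ therefore cancel in pairs that differ by $u$. Thus
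$$\hat f_v(C)\ne0\quad\Longrightarrow\quad\emptyset\ne C\subseteq K_v(C)=[C].\tag{3.2}$$
By Lemma 2(a) and (2.1), $\mathbb E\sum_{|C|=m}|\hat f_o(C)|\le2^m\sum_{n\le3m}(2L)^n$, which is at most exponential in $m$.

For small $q$, the set $K_o(D)$ is almost surely finite. Möbius inversion and (3.2) give
$$f_o(D)=\sum_{C\subseteq D\cap K_o(D)}\hat f_o(C)=\sum_{C\subseteq D,\ C\text{ finite}}\hat f_o(C).$$
Take expectations and apply Fubini's theorem. ∎

A *pattern* $(H,C)$ is a tree $H$ of finitely many planes, with a finite nonempty vertex set $C$ such that every leaf plane meets $C$ and $[C]$ is connected. Isomorphisms of patterns map planes to planes by translations and preserve $C$ and the long edges. The set $[C]$ contains both ends of every long edge and has at most $3|C|$ vertices. So there are finitely many isomorphism classes with $|C|=m$, and their automorphism groups are finite. Let $\ell(H)$ be the number of long edges.

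At high density we run the process on $H$ with $\xi_v$ additional permanently active neighbors at each vertex $v$. The rule is
$$v\in B(t+1)\iff|\Gamma[v]\setminus B(t)|+\xi_v\le2.\tag{3.3}$$
Only $\min(\xi_v,3)$ matters. Both (3.1) and (3.2) remain valid.

**Lemma 5.** *Each $a_m$ is a polynomial in $\lambda$ with rational coefficients. Moreover, $b_m(\lambda)=R_m(\lambda,e^{-\lambda})$, where $R_m\in\mathbb Q[\lambda,z]$ is*
$$R_m(\lambda,z)=\sum_{(H,C):\,|C|=m}\frac{\lambda^{\ell(H)}}{|\mathrm{Aut}(H,C)|}\sum_{\xi\in\{0,1,2,3\}^{[C]}}\hat\delta(C)\prod_{v\in[C]}\pi_{\xi_v}.\tag{3.4}$$
*Here $\pi_j=z\lambda^j/j!$ for $j\le2$, and $\pi_3=1-\pi_0-\pi_1-\pi_2$. The quantity $\hat\delta$ is computed on $H$ by (3.3), with $\xi=3$ outside $[C]$.*

*Proof.* Let $\hat f_o(C)\ne0$ in $T_\lambda$, and let $H$ be the smallest subtree of planes containing $C$. Every branch outside $H$ has no seeds and is attached by one edge, so it misses $[C]$. By (3.2), $(H,C)$ is a pattern and $o\in[C]$.

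Now fix a pattern with a root $v$, and count its embeddings into $T_\lambda$ that send $v$ to $o$. At a vertex with $i$ long edges leading away from the root, we must choose $i$ distinct children in order. These choices determine the embedding. For $J\sim\mathrm{Po}(\lambda)$ and bounded $g$,
$$\mathbb E\bigl[J(J-1)\cdots(J-i+1)\,g(J-i)\bigr]=\lambda^i\,\mathbb Eg(J).$$
Hence this rooted pattern contributes $\lambda^{\ell(H)}\mathbb E\hat f_v(C)/|\mathrm{Aut}(H,C,v)|$ to the coefficient. In this expectation, the numbers $\xi_u$ of unused long edges are independent $\mathrm{Po}(\lambda)$ variables. By the orbit–stabilizer formula, the sum over inequivalent roots is $\lambda^{\ell(H)}\mathbb E\hat\delta(C)/|\mathrm{Aut}(H,C)|$.

The unused edges lead to vertices that are never occupied. At low density they have no effect, so $a_m\in\mathbb Q[\lambda]$. At high density they give rule (3.3), and their numbers outside $[C]$ are irrelevant. This yields (3.4). ∎

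### 3.3. Orbits of period two

Consider (3.3) on a tree of planes, started from a finite set. Let $B_{\rm ev}$ and $B_{\rm od}$ be the occupied sets at large even and odd times. We use the standard checkerboard splitting. Color the graph properly black and white. Let $P$ consist of the black vertices of $B_{\rm ev}$ and the white vertices of $B_{\rm od}$. Let $Q$ consist of the white vertices of $B_{\rm ev}$ and the black vertices of $B_{\rm od}$. Then
$$v\in P\iff|\Gamma(v)\setminus P|+\mathbf 1(v\notin Q)+\xi_v\le2,\tag{3.5}$$
and the same holds with $P$ and $Q$ exchanged. The oscillating vertices form $P\triangle Q$.

**Claim 1.** *The parts of $P$ and $Q$ in each plane are thick. A vertex of $P\setminus Q$ has at least three grid neighbors in $P$, and at least two neighbors in $P\setminus Q$.*

*Proof.* Thickness is immediate from (3.5). For $v\in P\setminus Q$ we have
$$|\Gamma(v)\setminus P|+\xi_v\le1,\qquad|\Gamma(v)\setminus Q|+\xi_v\ge3,\tag{3.6}$$
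which gives the other assertions. ∎

## 4. Oscillation at low density

We first work on $\mathbb Z^2$ without long edges. The two conventions then give the same rule, and (3.5) becomes
$$v\in P\iff|\Gamma(v)\cap P|+\mathbf 1(v\in Q)\ge3,\tag{4.1}$$
and likewise for $Q$. A set is *symmetric* if it is invariant under the eight symmetries of $\mathbb Z^2$ fixing the origin. All orbits of this group, except that of the origin, have size 4 or 8.

**Example 1.** Define $F,X,Y$ by the following picture, centered at the origin.

```
F F . . . F F
F F Y X Y F F
. Y X Y X Y .
. X Y X Y X .
. Y X Y X Y .
F F Y X Y F F
F F . . . F F
```

The rule exchanges $F\cup X$ and $F\cup Y$, which have 25 and 28 vertices. The set $D^*=(F\cup X)\setminus\{o\}$, with 24 vertices, is also mapped to $F\cup Y$.

**Proposition 1.** *The only symmetric set $D\subset\mathbb Z^2$ with $|D|\le24$ and $f_o(D)\ne0$ is $D^*$.*

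*Proof.* Let $D$ be such a set.

*The energy.* We use a form of the energy function of [7],
$$\Phi(S,S')=3|S|+3|S'|-\sum_{v\in S'}|\Gamma[v]\cap S|,$$
which is symmetric in $S$ and $S'$. Put $B(-1)=\emptyset$ and $n_t(v)=|\Gamma[v]\cap B(t)|$. Since $B(t+1)=\{v:n_t(v)\ge3\}$,
$$\Phi(B(t),B(t-1))-\Phi(B(t),B(t+1))=\sum_{v\in B(t-1)\triangle B(t+1)}|n_t(v)-3|.$$
Writing $\Phi_\infty=\Phi(B_{\rm ev},B_{\rm od})$ and summing over $t$, we get
$$3|D|=\Phi_\infty+\sum_{t\ge0}\ \sum_{v\in B(t-1)\triangle B(t+1)}|n_t(v)-3|.\tag{4.2}$$
In particular, $\Phi_\infty\le72$.

The sum in the definition of $\Phi_\infty$ equals $|P\cap Q|+e(P)+e(Q)$. Therefore $\Phi_\infty=|P\cup Q|+h(P)+h(Q)$. The sets $P$ and $Q$ are symmetric, so
$$\Phi_\infty=|P\cup Q|+2r(P)+2r(Q)\le72,\tag{4.3}$$
where $r$ counts horizontal runs. We show that this forces the orbit of Example 1.

*The center.* Choose the coloring so that $o\in P\setminus Q$. By (4.1), a vertex of $P\setminus Q$ has at most one neighbor outside $P$ and at most one in $Q$. So if two of its neighbors are in the same orbit, this orbit lies in $P\setminus Q$. Applying this successively to $o$, $(1,0)$ and $(1,1)$ puts $(1,0)$, $(1,1)$ and $(2,1)$ in $P\setminus Q$. Then $(2,0)$ has three neighbors in $P\setminus Q$, and so lies in $P\setminus Q$ too. Thus all 21 vertices of $X\cup Y$ are in $P\setminus Q$.

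*The set $Q$.* Let $M$ be the height of the top row of $P\cup Q$, and let $u$ be the rightmost vertex of $P\cup Q$ in that row. It has at most two neighbors in $P\cup Q$. By (4.1), $u$ and its left and lower neighbors lie in $P\cap Q$. In particular, $Q\ne\emptyset$.

Represent orbits by points of the octant $0\le y\le x$. Its *interior* points, with $0<y<x$, represent the orbits of size 8. Since $Q$ is thick, each of its diagonal points is adjacent to an interior point of $Q$. If $Q$ meets the axis, its outermost point $(x,0)$ forces $(x,1)\in Q$. So $Q$ has an interior point. This is not $(2,1)$, and hence $M\ge3$. As $P$ meets the rows $0,\pm1,\pm2,\pm(M-1),\pm M$,
$$r(P)\ge7,\qquad\text{and}\qquad r(P)\ge9\ \text{ if }M\ge4.\tag{4.4}$$

Suppose $Q$ has at least two interior points. Then $|Q|\ge24$. This is clear if there are three. If there are exactly two, $Q$ has at least two further points in the octant, since otherwise thickness would give a triangle. Hence $|P\cup Q|\ge45$, and there are two cases.

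* If $M=3$, the interior points are $(3,1)$ and $(3,2)$. Each of the rows $\pm1,\pm2$ then has at least two runs of $Q$, so $\Phi_\infty\ge45+14+16$.
* If $M\ge4$, then $Q$ meets the four rows $\pm(M-1),\pm M$. Either row $M$ has two runs, or $(0,M)\in Q$ and so $Q$ meets row 0. Thus $r(Q)\ge5$ and $\Phi_\infty\ge45+18+10$.

Both cases contradict (4.3).

So $Q$ has exactly one interior point. It has two neighbors in $Q$ on the boundary of the octant, so it is $(k+1,k)$ for some $k\ge2$. By the remarks on diagonal and axis points, $Q$ consists of $\{k,k+1\}^2$ and its three images. Now $u=(k+1,k+1)$, so $(k,k)$ has two neighbors in $P$. It follows from (4.1) that $Q\subseteq P$.

Let $E=P\setminus(X\cup Y\cup Q)$. Then $|E|$ is divisible by 4, and (4.3) reads
$$53+|E|+2r(P)\le72.$$
If $k\ge3$, then (4.4) gives $E=\emptyset$. But then $(2,1)$ has only two neighbors in $P$, contrary to (4.1). Hence $k=2$, $Q=F$, $M=3$ and $|E|\le4$. A nonempty $E$ would be the orbit of $(3,0)$, and $P$ would not be thick. So the two phases are $F\cup X$ and $F\cup Y$, and $\Phi_\infty=71$.

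*The initial set.* By (4.2), $|D|=24$ and the double sum equals 1. In particular, $o\notin D$. If some $v\ne o$ were in $B(t-1)\setminus B(t+1)$, its orbit would contribute at least 4 to that sum. Therefore $D\subseteq B_{\rm ev}$. If $B_{\rm ev}=F\cup X$, then $D=D^*$.

Otherwise $D$ is $F\cup Y$ with the orbit of $(1,0)$, $(2,2)$ or $(3,3)$ removed, and the process stays inside $F\cup X\cup Y$. In the first case $B(1)=F$, which is a fixed set. In the other two cases $(3,2)\notin B(1)$. Then $(3,3)$ is unoccupied at time 2 and at all later times. Each outcome contradicts the orbit found above. ∎

**Theorem 1.** *There is a finite set $\Lambda_0$ of positive algebraic numbers with the following property. For every $\lambda\in[0,\infty)\setminus\Lambda_0$ there is $\kappa>0$ such that, for all sufficiently small $p>0$,*
$$\overline\rho(N,\lambda,p)-\underline\rho(N,\lambda,p)\longrightarrow|\Delta(\lambda,p)|\ge\kappa p^{24}$$
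*in probability as $N\to\infty$. Moreover, $|\Delta(0,p)|\ge(1-o(1))p^{24}$ as $p\to0$.*

*Proof.* By Lemma 4 and (3.2), $a_m(0)=\sum_{|C|=m}\hat f_o(C)$ is a finite sum of integers. The symmetry group has order 8 and preserves $f_o$ and $\hat f_o$. Non-symmetric sets have orbits of even size. Using this first for $C$ and then for its subsets gives
$$a_{24}(0)\equiv\sum_{\substack{C\text{ symmetric}\\|C|=24}}\ \sum_{\substack{D\subseteq C\\D\text{ symmetric}}}f_o(D)\pmod2.$$
By Proposition 1, the only nonzero term has $C=D=D^*$. So $a_{24}(0)$ is odd.

By Lemma 5, $a_{24}$ is thus a nonzero rational polynomial. Let $\Lambda_0$ be its set of positive roots. For $\lambda\notin\Lambda_0$, the first nonzero coefficient of the series has index at most 24, and for $\lambda=0$ it is an integer. Lemma 3 completes the proof. ∎

In particular, for the majority automaton on $\mathbb Z^2$ with small $p>0$, the probability that the origin is active at time $t$ does not converge.

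## 5. Oscillation at high density

### 5.1. Initial probability close to one

In rule (3.3), call $v$ *free* if $\xi_v\le2$. Only free vertices can be occupied at times $t\ge1$.

**Example 2.** Redefine $F,X,Y$ by the following picture.

```
  3   F F . . . .
  2   F F Y X F F
  1   . Y X Y F F
  0   . X Y . . .
 -1   . F F . . .
 -2   . F F . . .
     -1 0 1 2 3 4
```

Take $\xi=0$ on these 19 vertices and $\xi=3$ elsewhere. Then (3.3) exchanges $F\cup X$ and $F\cup Y$, which have 15 and 16 vertices. So $\delta(F\cup X)=-1$. We call $X\cup Y$ the *bowtie*, and its six vertices other than $(1,1)$ its *outer* vertices.

A set is *unbalanced* if it has different numbers of black and white vertices. The following lemma is proved in the Appendix.

**Lemma 6.** *Let $W,Q\subset\mathbb Z^2$ be finite and disjoint, with $W$ nonempty and $Q$ thick. Suppose every vertex of $W$ has at least three neighbors in $W\cup Q$.*

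*(a) We have $|Q|\ge7$.*

*(b) If $W$ is connected, thick and unbalanced, and $|W|+|Q|\le19$, then $(W,Q)=(X\cup Y,F)$ up to an automorphism of $\mathbb Z^2$.*

**Proposition 2.** *Consider (3.3) on a tree of finitely many planes with at most 19 free vertices. If $|D|\le15$ and $\delta(D)\ne0$, then exactly 19 vertices are free and $\delta(D)=-1$.*

*Proof.* The number $\delta(D)$ is the excess of black over white vertices in $P\setminus Q$, minus the same excess in $Q\setminus P$. Exchanging the colors if necessary, we find an unbalanced component $W$ of $P\setminus Q$.

Suppose $W$ meets several planes. They form a subtree, which has at least two leaves. In a leaf plane, Claim 1 shows that all vertices of $W$ but one have at least two grid neighbors in $W$, and the remaining vertex has at least one. So $W$ contains a cycle there, and has at least four vertices in that plane. By Lemma 6(a), the plane also contains at least seven vertices of $Q$. This gives at least 22 free vertices, a contradiction.

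Thus $W$ lies in one plane, and Lemma 6(b) applies. The free vertices are exactly the 19 vertices of $S=F\cup X\cup Y$, with $W=X\cup Y$ and $Q=F$.

Each of
$$(0,-2),\quad(1,-2),\quad(4,1),\quad(4,2),\quad(-1,2),\quad(0,3)$$
has only two neighbors in $S$. If it is occupied at a time $t+1\ge2$, then it and both these neighbors are occupied at time $t$. These six vertices lie in $Q$, so they are occupied at arbitrarily late times. Hence $F\subseteq B(t)$ for all $t\ge1$. In particular, $\delta(D)=\pm1$.

Each outer vertex has one grid neighbor in $F$, one outside $S$, and two in $W$. By (3.6), it has $\xi=0$ and no long edges. So from time 1 on it follows the majority of itself and its two neighbors in $W$. If two adjacent outer vertices agreed at some time $t\ge1$, they would never change again, whereas they oscillate. Therefore $(0,0)$ and $(2,2)$ change state at every step from time 1 on.

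Suppose $\delta(D)=1$. Then $B_{\rm od}=F\cup X$, so $(0,0)$ and $(2,2)$ belong to $B(1)$. Every vertex of $B(1)$ has at least three seeds in its closed grid neighborhood. Consider these neighborhoods for
$$(0,0),\quad(2,2),\quad(1,-2),\quad(4,1),\quad(-1,2),\quad(0,3).$$
They are pairwise disjoint, except that the last two share two vertices. Hence $|D|\ge18-2=16$, a contradiction. ∎

**Theorem 2.** *There is a finite set $\Lambda_1$ of positive transcendental numbers with the following property. For every $\lambda\in(0,\infty)\setminus\Lambda_1$ there is $\kappa>0$ such that, for all $p<1$ sufficiently close to 1,*
$$\overline\rho(N,\lambda,p)-\underline\rho(N,\lambda,p)\longrightarrow|\Delta(\lambda,p)|\ge\kappa(1-p)^{15}$$
*in probability as $N\to\infty$.*

*Proof.* Consider all trees of finitely many planes, with all choices of $\xi$ having at most 19 free vertices. Let $m$ be the least size of a set $D$ with $\delta(D)\ne0$ in any of them. By Example 2, $m\le15$.

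Take a term of (3.4) with $j$ free vertices. It is divisible by $z^j$. If $j\le19$, then $\hat\delta(C)=\delta(C)$ by minimality of $m$. By Proposition 2, this is 0 for $j<19$, and is 0 or $-1$ for $j=19$.

The value $-1$ does occur. Indeed, take an example attaining $m$. Repeatedly delete a leaf plane without seeds, and increase $\xi$ by one, up to 3, at the vertex to which it was attached. Then set $\xi=3$ outside $[D]$. This does not change the process or create free vertices. Since $\hat\delta(D)=\delta(D)\ne0$, the set $[D]$ is connected by (3.2), so we have a term of (3.4).

Consequently,
$$R_m(\lambda,z)=-z^{19}w(\lambda)+z^{20}\widetilde R(\lambda,z),$$
where $\widetilde R\in\mathbb Q[\lambda,z]$ and $w$ is a nonzero polynomial with nonnegative coefficients.

For large $\lambda$, the first term dominates at $z=e^{-\lambda}$. So the entire function $b_m(\lambda)=R_m(\lambda,e^{-\lambda})$ has only finitely many positive zeros. Let $\Lambda_1$ be their set.

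If $\lambda>0$ is algebraic, then $R_m(\lambda,\cdot)$ has algebraic coefficients, and it is nonzero because $w(\lambda)>0$. The Hermite–Lindemann theorem states that $e^\alpha$ is transcendental for every nonzero algebraic $\alpha$ (see [2, Chapter 1]). Hence $b_m(\lambda)\ne0$, and $\Lambda_1$ contains no algebraic number. The theorem now follows from Lemmas 3 and 4. ∎

**Corollary 1.** *For every $\lambda\ge0$, Conjecture 1 of [9] fails for all $p$ in an open interval adjacent to 0 or to 1.*

*Proof.* Use Theorem 1 if $\lambda$ is zero or transcendental, and Theorem 2 otherwise. ∎

### 5.2. The case of many long edges

For large $\lambda$, the oscillation is not confined to extreme values of $p$.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is $\lambda_\varepsilon$ such that the following holds for each $\lambda\ge\lambda_\varepsilon$. For every $p\in[\varepsilon,1)$, both $\overline\rho(N,\lambda,p)$ and $\underline\rho(N,\lambda,p)$ converge in probability to constants. These constants are different for all but finitely many such $p$.*

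*Proof.* Use the high density convention, and let $p>\varepsilon/2$. Tile every plane of $T_\lambda$ by $2\times2$ squares. A square is *weak* if one of its vertices has fewer than three initially active children. Any other square is fully active at time 1, and a fully active 4-cycle stays active forever.

Starting from the square of $o$, explore as follows. To examine a square, reveal the children of its vertices, and read the initial states of its vertices and their children. If the square is weak, add to a queue the four adjacent squares in its plane and the squares of the children. Examine each square at most once.

The number $J\sim\mathrm{Po}(4\lambda)$ of children, together with their states, is independent of everything revealed at earlier steps. By the Cauchy–Schwarz inequality, the expected number of squares added in one step is at most
$$\bigl(\mathbb E(4+J)^2\bigr)^{1/2}\bigl(4\,\mathbb P(\mathrm{Po}(\lambda\varepsilon/2)\le2)\bigr)^{1/2}.$$
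This is less than 1 for large $\lambda$. So the exploration is dominated by a subcritical branching process whose offspring distribution has exponential moments. The number of examined squares, and hence the number $Z$ of states read, has an exponential tail.

All neighbors of an examined weak square lie in examined squares. For a parent this holds because the plane was entered from the parent's square. The remaining examined squares are active from time 1 on. Thus the exploration determines the whole trajectory of $o$.

Let $U'_v$ be the component of $v$ among the vertices that lie on no 4-cycle fully active at time 1. Then $U_v\subseteq U'_v$. The set $U'_o$ is contained in the examined weak squares, so it is almost surely finite. The event $|U'_v|\le r$ depends on a ball of bounded radius, so Lemma 1 gives tightness in $G_N$. Hence $(\lambda,p)$ is local, and Lemma 3 gives the convergence.

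Group the outcomes of the exploration by the numbers $i,j$ of active and inactive states read. The probability of such a group is $\gamma_{ij}p^i(1-p)^j$, and
$$\Delta(\lambda,p)=\sum_{i,j}\beta_{ij}p^i(1-p)^j,\qquad|\beta_{ij}|\le\gamma_{ij},$$
where $\beta_{ij}$ and $\gamma_{ij}$ do not depend on $p$. Fix $p_1\in(\varepsilon/2,1)$, and choose $\eta>0$ with $\mathbb E_{p_1}(1+\eta)^Z<\infty$. The series converges uniformly for complex $p$ with $|p|\le(1+\eta)p_1$ and $|1-p|\le(1+\eta)(1-p_1)$. So $\Delta(\lambda,\cdot)$ is analytic on $(\varepsilon/2,1)$.

If $\lambda$ also exceeds all elements of $\Lambda_1$, then by Theorem 2 this function has no zeros near 1. It therefore has finitely many zeros in $[\varepsilon,1)$. ∎

## 6. Discussion and Conclusions

We have shown that the local oscillations found in [9] need not cancel. In the ranges considered, there are two limiting densities, one for each parity of time. Conjectures 2 and 3 of [9] refer to a single limit, so they have to be restated for each parity. We do not decide the restated versions. Our lower bounds are far too small to be visible at $N=100$, so they do not conflict with the simulations in [9].

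Several questions remain. We have not determined the sign or the exact order of $\Delta$, and we do not claim that the exponents 24 and 15 are best possible. We have proved convergence of $\overline\rho$ and $\underline\rho$ only for local $(\lambda,p)$. Finally, on $\mathbb Z^2$ the even and odd densities agree at $p=1/2$ by symmetry. Is this the only such $p\in(0,1)$?

## 7. Appendix: proof of Lemma 6

We begin with two observations.

**(A)** *A nonempty thick set with at most six vertices is a $2\times2$ or $2\times3$ rectangle.* It contains a cycle, and a 6-cycle fills a $2\times3$ rectangle. If it contains a 4-cycle, every other vertex has at most one neighbor on that cycle. So any other vertices form an adjacent pair along one side.

**(B)** *For $w\in W$, each of the four closed quadrants with apex $w$ meets $Q$.* Take a vertex of $W$ in the quadrant farthest from $w$. One of its two outward neighbors is in $W\cup Q$, and hence in $Q$.

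A rectangle meeting all four quadrants would contain $w$. So (A) and (B) prove part (a). We prove part (b) in four steps.

*Step 1: either $|W|\ge9$, or $W$ is a bowtie.* Suppose $|W|\le8$. The smaller color class has at most three vertices, and each vertex of the larger class is adjacent to at least two of them. Two vertices have two common neighbors if they are diagonally adjacent, one if they are two steps apart in a row or column, and none otherwise. So the smaller class has exactly three vertices, and the larger has at least four.

At least one pair in the smaller class is therefore diagonally adjacent. The third vertex differs from one of these two in the parity of its first coordinate, and that pair has zero or two common neighbors. It must have two, or the total would be at most three. So one vertex is diagonally adjacent to both others. If the three are not collinear, only three vertices are adjacent to two of them. If they are collinear, $W$ is a bowtie.

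Thus $|Q|\le10$, or else $W$ is a bowtie and $|Q|\le12$.

*Step 2: $Q$ is disconnected.* Suppose it is connected, and let its bounding rectangle have $s$ columns and $t$ rows. By (B), this rectangle contains $W$. If $w\in W$ lies on a side, then by (B) that side has vertices of $Q$ in both directions from $w$. A path in $W$ from $w$ to another side would separate them. So $W$ meets at most one side. Since $|W|\ge7$, its numbers of rows and columns sum to at least 6. Hence $s+t\ge9$.

Of any two perpendicular grid rays from $w\in W$, at least one meets $Q$. Otherwise they would separate vertices of $Q$ in opposite quadrants. So $w$ lies between two vertices of $Q$ in its row or in its column. It follows that $h(Q)\ge s+t+\tau$, where $\tau$ is the least number of rows and columns covering $W$. Here $\tau\ge2$, and $\tau=3$ for a bowtie.

If $Q$ is a cycle, then $|Q|\ge2(s-1)+2(t-1)\ge14$. Otherwise $e(Q)\ge|Q|+1$, so $|Q|\ge h(Q)+1\ge10+\tau$. Both contradict the bounds on $|Q|$.

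*Step 3: $W$ is a bowtie.* Otherwise $|Q|\le10$. By Step 2 and (A), $Q$ consists of two rectangles $Q_1,Q_2$, one of which is $2\times2$. We may assume that all columns of $Q_1$ are to the left of all columns of $Q_2$.

If some $w\in W$ were higher than $Q_2$, both its upper quadrants would meet $Q_1$. Then $w$ would lie below $Q_1$ in one of its columns, and the lower left quadrant of $w$ would miss $Q$. By this argument and its reflections, each $w\in W$ lies in a row meeting both rectangles. By (B), it lies between them.

So $W$ is contained in two adjacent rows, in columns that miss $Q$. Each of its vertices has a vertical neighbor in $W\cup Q$, and hence in $W$. Thus $W$ is a disjoint union of vertical dominoes, and is balanced. This is a contradiction.

*Step 4: determining $Q$.* Place $W$ as in Example 2. Every outer vertex needs a neighbor in $Q$. In cyclic order, the possibilities are as follows.

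| Outer vertex | Neighbors outside $W$ |
|---|---|
| $(0,0)$ | $(-1,0),\ (0,-1)$ |
| $(1,0)$ | $(1,-1),\ (2,0)$ |
| $(2,1)$ | $(2,0),\ (3,1)$ |
| $(2,2)$ | $(3,2),\ (2,3)$ |
| $(1,2)$ | $(1,3),\ (0,2)$ |
| $(0,1)$ | $(0,2),\ (-1,1)$ |

A rectangle disjoint from $W$ lies in one of the half-planes $x\le-1$, $x\ge3$, $y\le-1$, $y\ge3$, or in one of the quadrants $\{x\ge2,y\le0\}$, $\{x\le0,y\ge2\}$. By the table, it is adjacent to at most two outer vertices, and these are consecutive.

A path avoiding $W$ between neighbors of two opposite outer vertices has length at least 6. For $(0,0)$ and $(2,2)$, the sum $x+y$ must go from $-1$ to 5. For $(1,0)$ and $(1,2)$, this sum starts in $\{0,2\}$ and ends in $\{2,4\}$, and it is at most $-2$ or at least 6 where the path crosses the diagonal $x=y$. The third pair is symmetric to the second.

A connected thick set with a shortest path of length at least 6 has at least nine vertices, because the ends of the path have distinct further neighbors. But each component of $Q$ has at most eight vertices. So no component is adjacent to two opposite outer vertices, and each is adjacent to at most three outer vertices.

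If $Q$ had two components, the smaller would be a rectangle by (A), and at most five outer vertices would have a neighbor in $Q$. Hence $Q$ consists of three $2\times2$ squares, which divide the outer vertices into three consecutive pairs. Each pair determines its square. The two possible pairings give $F$ and its reflection in the diagonal. ∎
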